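# A Cube-Root Law for Deterministic Payoff Space Algorithms on Normalized Multi-linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charkhgard, Savelsbergh and Talebian proposed to maximize a product of $p$ affine payoffs over a polytope by solving $O(p^3)$ linear programs, each formed by adding cuts in the payoff space. We determine how far the exponent 3 can be lowered. We consider deterministic algorithms that see the instance only through such linear programs, with at most $k$ cuts each and no auxiliary variables. Instances are normalized: payoffs may be discarded, and the maximum of each payoff is known. For large $p$, for $p^2\le k\le 2^{cp}$ with $c$ a small constant, and for a relative gap $\epsilon\le10^{-4}$, the optimal number of linear programs is $(p/\log k)^{1/3}\log(1/\epsilon)$, up to a factor $O(\log^2p)$.

**Keywords:** multi-linear objective function, Nash bargaining, linear programming, oracle complexity, lower bound

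## 1 Introduction

A *positive multi-linear program with affine constraints* (PMP-A) is a problem

$$\max\Big\{\prod_{i=1}^p y_i: y\in\mathcal Y\Big\},\qquad \mathcal Y=\{y\ge0: y=Dx+d,\ Ax\le b,\ x\ge0\},$$

whose *payoff space* $\mathcal Y$ is bounded and contains a positive point. Nash bargaining problems and linear Fisher markets are examples. Charkhgard, Savelsbergh and Talebian [3] approach it through linear programs (LPs) over $\mathcal Y$ with added cuts on $y$, and state that $O(p^3)$ LPs suffice for a fixed relative gap. Earlier, Vazirani [15] gave an LP-based algorithm for $p=2$.

We ask how few LPs any deterministic algorithm of this type can use. We call an instance *normalized* if

- the upper bound point $z^u$, with $z^u_i=\max_{y\in\mathcal Y}y_i$, is known, and
- $\mathcal Y$ is *comprehensive*: $y\in\mathcal Y$ and $0\le y'\le y$ imply $y'\in\mathcal Y$.

The first condition costs at most the $p$ LPs with which [3] begins. The second is obtained by writing $y\le Dx+d$, which does not change the optimal point.

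On normalized instances, with $k$ cuts per LP and in the parameter range of the abstract, we prove that

$$\Omega\Big(\Big(\frac p{\log k}\Big)^{1/3}\Big(1+\frac{\log(1/\epsilon)}{\log p}\Big)\Big)$$

LPs are necessary and that

$$O\Big(\Big(\frac p{\log k}\Big)^{1/3}\Big(\log^2p+\log\frac1\epsilon\Big)\Big)$$

are sufficient. With polynomially many cuts, the exponent of $p$ is therefore exactly $1/3$. The lower bound allows every LP to be solved exactly, with its optimal multipliers revealed. The algorithm uses only feasibility LPs.

To our knowledge, this is the first lower bound polynomial in $p$ that allows exact LPs with arbitrary cuts, and the first deterministic upper bound sublinear in $p$ and logarithmic in $1/\epsilon$ in this model. The lower bounds for linear optimization oracles in [7, 9, 13] allow no cuts. Cutting-plane methods [10] use a number of oracle calls nearly linear in $p$, and [8] treats general convex objectives with a number quadratic in $p$. Dimension-free rates are known when one can optimize over the feasible set intersected with a Euclidean ball [5, 14], but that subproblem is not an LP. With auxiliary variables, the construction of Ben-Tal and Nemirovski [2] reduces the problem to one LP of size polynomial in $p$ and $\log(1/\epsilon)$. Our bounds measure the cost of staying in the payoff space.

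Several tools are borrowed. The lower bound uses a resisting oracle [12], and it hides one direction from many vectors at once, as in Nemirovski's bound for parallel optimization [11]. The algorithm uses the unbiased bases of Wocjan and Beth [16], perceptron-style averaging, and an outer loop in the manner of [5, 6]. The new ingredient is that earlier answers act as auxiliary variables. The algorithm exploits this, and the adversary limits it.

Section 2 defines the model. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 lists open questions.

## 2 Payoff space algorithms

A *query* consists of an objective $c\in\mathbb R^p$ and at most $k$ cuts $a_j\cdot y\le b_j$. Its *answer* is a maximizer of $c\cdot y$ over the points of $\mathcal Y$ satisfying the cuts, together with optimal Lagrange multipliers for the cuts. If there is no such point, the answer consists of multipliers proving infeasibility.

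A *payoff space algorithm* is deterministic, receives $z^u$, and accesses $\mathcal Y$ only through queries. It may perform any real computation between queries. Whichever correct answers it receives, it must return $y\in\mathcal Y$ with $\prod y_i\ge(1-\epsilon)\prod y_i^*$, where $y^*$ is the optimal point. Let $N(p,k,\epsilon)$ be the least worst-case number of queries on normalized instances.

The algorithm of [3] accesses $\mathcal Y$ in this way. We do not rely on its analysis, which fails for $p=3$. On $\{y\in[0,1]^3:y_1+y_2\le1\}$, its first cut $y_1+y_2+y_3\ge3/2$ leaves $z^u$ unchanged, so it stops with value $1/8$ while the optimum is $1/4$. To our knowledge, the journal version [4] claims optimality only for $p=2$.

Write $f(y)=\sum_i\log y_i$, let $|\cdot|$ be the Euclidean norm, and let $\mathbf 1$ be the all-ones vector. Products and quotients of vectors are taken coordinatewise, and a dot denotes the inner product. For a polytope $P$, put

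$$h_P(a)=\max_{v\in P}a\cdot v,\qquad P^\downarrow=\{y\ge0:y\le v\text{ for some }v\in P\}.$$

Let $H=\mathbf 1^\perp$ and $H(\delta)=\{\xi\in H:|\xi|\le\delta\}$.

We use two standard facts about the unit sphere of $\mathbb R^s$ (see [1]). It has a *net* of at most $5^s$ points $n$ such that $|w|\le2\max_n n\cdot w$ for all $w$. For a unit vector $n$ and $t\ge0$, a uniform point $g$ on the sphere satisfies $\Pr(n\cdot g\ge t)\le e^{-st^2/2}$.

## 3 A Lower Bound

Throughout this section, $p$ is sufficiently large, $p\le k\le2^{cp}$, and

$$T=\lfloor c_1(p/\log k)^{1/3}\rfloor .$$

Here $c_1$ is a small absolute constant, and $c$ is small enough that $T\ge1$.

We append the redundant cuts $-y_i\le0$ to every query. The objective and the cut normals are the *query vectors*. There are at most $3k$ of them.

### 3.1 Answering one query

**Proposition 1.** *Let $P\subset\mathbb R^p_{\ge}$ be a nonempty polytope. For every query there are an answer and a vector $a\ge0$ such that:*

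1. *The answer is correct whenever $P^\downarrow\subseteq\mathcal Y\subseteq\{y\ge0:a\cdot y\le h_P(a)\}$.*
2. *The vector $a$ lies in the span of at most $\ell+1$ query vectors. Here $\ell$ is the dimension of the space spanned by the maximizers of $a$ over $P$ and the coordinate vectors $e_i$ with $a_i=0$.*

*Proof.* Solve the query over $P-\mathbb R^p_\ge$. Because of the appended cuts, this is the same as solving it over $P^\downarrow$. If it is feasible, its dual is

$$\min\Big\{b+\sum_j\pi_jb_j:\ \pi\ge0,\ \ a:=c-\sum_j\pi_ja_j\ge0,\ \ a\cdot v\le b\text{ for all vertices }v\text{ of }P\Big\}.$$

The feasible region in $(\pi,b)$ contains no line, so we may take an optimal vertex. There $b=h_P(a)$. The tight constraints of the last two kinds have rows $((a_j\cdot e_i)_j,0)$ and $((a_j\cdot v)_j,1)$, of total rank at most $\ell+1$. Hence at most $\ell$ of the $\pi_j$ are nonzero.

If the query is infeasible, put $c=0$ and add $\sum\pi_j=1$. The minimum is finite, and it is negative by Farkas' lemma. An optimal vertex has at most $\ell+1$ nonzero multipliers.

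In either case, weak duality uses only the cuts, $y\ge0$ and $a\cdot y\le b$. So the multipliers of the original cuts, and the optimal point if there is one, remain correct for every $\mathcal Y$ in part 1. ∎

**Proposition 2.** *For every query and every subspace $E$ of dimension at least $p/2$, there is a unit vector $g\in E$ such that*

$$|a\cdot g|\le|\Pi_Ea|/(100T)$$

*for all $a$ in the span of any $30000T$ query vectors. Here $\Pi_E$ is the orthogonal projection onto $E$.*

*Proof.* Put $s=30000T$. Project each of the at most $(3k)^s$ spans onto $E$ and take a net in it. It suffices that $n\cdot g\le1/(200T)$ for all net points $n$. A random $g$ fails with probability at most $(15k)^s\exp(-p/(160000T^2))$, which is less than 1 for small $c_1$. ∎

### 3.2 Answering $T$ queries

The adversary keeps a *state* $(P,O)$. Here $P\subseteq O$ is a polytope in $\mathbb R^p_\ge$, and $O$ is an intersection of halfspaces with nonnegative normals. All answers given so far are correct for every comprehensive polytope between $P$ and $O$. Enlarging $P$ inside $O\cap\mathbb R^p_\ge$ preserves this property.

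The initial state is $P=\operatorname{conv}\{2e_i\}$ and $O=\{y:y_i\le2\ \forall i\}$. Every consistent instance thus has $z^u=(2,\dots,2)$.

Let $J(a)$ be the set of indices at which $a$ takes its smallest entry.

**Proposition 3.** *Let $0<\rho\le1/2000$ and $r=\rho/\sqrt T$. Suppose the state $(P_0,O_0)$ satisfies:*

- *(A) $\mathbf 1+\xi\in O_0$ for all $\xi\in H(300\rho\sqrt T)$ with $\|\xi\|_\infty\le300\rho$.*
- *(B) If $a=\mathbf 1+\alpha\ge0$, $\alpha\in H$ and $|h_{P_0}(a)-p|\le200\rho|\alpha|$, then the maximizers of $a$ over $P_0$ lie in the span of $\mathbf 1$, $\{e_i:i\in J(a)\}$ and two further vectors.*

*Then the adversary can answer $T$ queries and reach a state $(P,O)$ with $P=\operatorname{conv}(P_0\cup(\mathbf 1+\Theta))$ for a polytope $\Theta\subset H(300\rho\sqrt T)$. Moreover, there are $x\in H$ and a unit vector $u\in H$ with*

$$|x|\le102\rho,\qquad u\cdot x\ge68\rho,\qquad \min_{d\in\Theta}u\cdot d\ge137\rho,\qquad \mathbf 1+x+H(r)\subseteq O.\tag{1}$$

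*Proof.* Let $R=100\rho\sqrt T$. Let $q\in H$ be the positive multiple of $e_1-\mathbf 1/p$ with $|q|=100\rho$. We construct orthonormal vectors $n_1,n_2,\dots$ in $H$ and put

$$A_t=q+\sum_{j\le t}[-3r,-r]\,n_j,\qquad B_t=2q+\sum_{j\le t}[-4r,0]\,n_j,\qquad E_t=\{\mathbf 1,n_1,\dots,n_t\}^\perp .$$

For $t\le T$ we have $A_t\subset H(103\rho)$ and $B_t\subset H(204\rho)$. We maintain the following invariant: each halfspace added in the first $t$ steps has its normal orthogonal to $E_t$, and contains $\mathbf 1+A_t$ and $\mathbf 1+B_t$.

For query $t+1$, take $g_{t+1}$ from Proposition 2 with $E=E_t\cap\{q,g_1,\dots,g_t\}^\perp$. Enlarge $P$ to include

$$\mathbf 1+Rg_{t+1}+A_t\qquad\text{and}\qquad\mathbf 1+B_t .$$

Since each $-e_i$ is a query vector, $\|Rg_{t+1}\|_\infty\le r$. The new points are therefore nonnegative, and they lie in $O$ by (A) and the invariant.

Answer by Proposition 1, and intersect $O$ with $\{y:a\cdot y\le h_P(a)\}$. If $a=0$, no halfspace is added and any unit $n_{t+1}\in E_t$ will do. Otherwise scale so that $a=\mathbf 1+\alpha$ with $\alpha\in H$, and let $\beta=\Pi_{E_t}a$. We claim that

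$$h_P(a)\ge p+h_{A_t}(a)-r|\beta|.\tag{2}$$

**Case 1:** $h_{P_0}(a)>p+200\rho|\alpha|$. Then (2) follows from $h_{A_t}(a)\le103\rho|\alpha|$.

**Case 2:** $|J(a)|\ge20000T$. Then $\alpha_1\ge\min_i\alpha_i\ge-|\alpha|/\sqrt{20000T}$, so $a\cdot q\ge-r|\alpha|$. Since $|\alpha|\le|\beta|+\sum_{j\le t}|a\cdot n_j|$,

$$h_P(a)-p\ \ge\ h_{B_t}(a)=h_{A_t}(a)+a\cdot q+r\sum_{j\le t}|a\cdot n_j|\ \ge\ h_{A_t}(a)-r|\beta| .$$

**Case 3:** neither of the above. The points added to $P_0$ lie in the span of $\mathbf 1$, $q$, the $n_j$ and the $g_j$. If a point of $P_0$ maximizes $a$ over $P$, then

$$h_{P_0}(a)\ge a\cdot(\mathbf 1+2q)\ge p-200\rho|\alpha|,$$

so (B) applies. All zeros of $a$ belong to $J(a)$. Thus in Proposition 1 we have $\ell+1\le20002T+5\le30000T$. Proposition 2 gives $R|a\cdot g_{t+1}|\le r|\beta|$, and the set $\mathbf 1+Rg_{t+1}+A_t$ yields (2).

Put $n_{t+1}=\beta/|\beta|$, or take any unit vector of $E_t$ if $\beta=0$. Then

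$$h_{A_{t+1}}(a)=h_{A_t}(a)-r|\beta|,\qquad h_{B_{t+1}}(a)=h_{B_t}(a).$$

By (2), the new halfspace satisfies the invariant. The earlier ones still do, because their normals are orthogonal to $n_{t+1}$.

After $T$ steps, let $\Theta$ be the convex hull of the sets $Rg_{t+1}+A_t$ and $B_t$ for $t<T$. Set

$$x=q-2r\sum_jn_j,\qquad u=\frac1{\sqrt2}\Big(\frac q{|q|}+\frac1{\sqrt T}\sum_tg_t\Big).$$

The vectors $q,g_1,\dots,g_T$ are orthogonal. Hence $|u|=1$ and $u\cdot(q+Rg_t)=u\cdot2q=100\sqrt2\rho$. The terms in the $n_j$ have norm at most $4\rho$ in $A_t$ and $B_t$, and norm $2\rho$ in $x$. This gives the three inequalities in (1). The inclusion follows from (A), the invariant and $x+H(r)\subset A_T+E_T$. ∎

### 3.3 Repeating the construction

To repeat Proposition 3, we must prevent old points from increasing $\ell$. We hide them behind a simplex. Call a state *$\delta$-open* if

- (S1) $\mathbf 1+H(\delta)\subseteq O$, and
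- (S2) $(\mathbf 1+\xi)\cdot v\le p-\delta^2$ for all $\xi\in H(\delta)$ and $v\in P$.

**Proposition 4.** *From a $\delta$-open state with $0<\delta\le1/2$, the adversary can answer $T$ queries and reach a state that is $(\delta/p^5)$-open after a positive rescaling of the coordinates.*

*Proof.* Put $\eta=\delta^2/(2p)$ and $\rho=\delta/p^3$. Let $P_0$ be the convex hull of $P$ and the points

$$s_i=(1-\eta/p)\mathbf 1-\delta(e_i-\mathbf 1/p),\qquad i=1,\dots,p .$$

These are nonnegative. They lie in $O$ by (S1), since $O$ is closed under decreasing coordinates. For $\alpha\in H$ we have $(\mathbf 1+\alpha)\cdot s_i=p-\eta-\delta\alpha_i$. Hence $P_0$ satisfies (S2) with $\delta_1=\delta/(4p)=p^2\rho/4$ in place of $\delta$.

**Part 1: Proposition 3 applies.** Condition (A) follows from (S1). Let $a=\mathbf 1+\alpha$ be as in (B), and put $\mu=-\min_i\alpha_i$. Then $|\alpha|\le|\alpha+\mu\mathbf 1|\le p\mu$, so

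$$h_{P_0}(a)-p\ge\delta|\alpha|/p-\eta .$$

If $|\alpha|>\delta$, the right side is at least $\delta|\alpha|/(2p)>200\rho|\alpha|$, a contradiction. So $|\alpha|\le\delta$, and (S2) gives

$$h_P(a)\le p-\delta^2<p-200\rho\delta\le h_{P_0}(a).$$

The maximizing vertices are therefore the $s_i$ with $i\in J(a)$, which proves (B).

From now on, $(P,O)$, $\Theta$ and $x$ are those produced by Proposition 3.

**Part 2: a new center.** Let $\zeta^0=\lambda x+(1-\lambda)d^0$, with $d^0\in\Theta$, be the shortest point of $\operatorname{conv}(\Theta\cup\{x\})$. By (1), $68\rho\le|\zeta^0|\le102\rho$ and

$$137(1-\lambda)\rho\le|\zeta^0-\lambda x|\le102(1+\lambda)\rho .$$

Thus $\lambda\ge1/7$, and convexity gives

$$\mathbf 1+\zeta^0+H(r/7)\subseteq O.\tag{3}$$

Put $\zeta=(1-1/p)\zeta^0$. For $d\in\Theta$ we have $\zeta^0\cdot d\ge|\zeta^0|^2$, so

$$\zeta\cdot(d-\zeta)\ge(1-1/p)|\zeta^0|^2/p\ge3\rho^2/p.\tag{4}$$

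Set $\kappa=\rho^2/p^2$, $z=(1-\kappa)(\mathbf 1+\zeta)$ and $\delta'=\rho/p^2=\delta/p^5$. We show that the state is $\delta'$-open in the coordinates $y/z$. Fix $\xi\in H(\delta')$.

**Part 3: (S1).** The point $y=z(\mathbf 1+\xi)$ satisfies $\mathbf 1\cdot y=(1-\kappa)(p+\zeta\cdot\xi)\le p$. Also $|y-\mathbf 1-\zeta^0|=O(\rho/p)$, which is at most $r/7$ because $r\ge\rho p^{-1/6}$. Projecting $y$ onto $\mathbf 1+H$ decreases no coordinate, and gives a point of $O$ by (3). Hence $y\in O$.

**Part 4: (S2).** Let $w=(\mathbf 1+\xi)/(\mathbf 1+\zeta)$. Then $w\cdot(\mathbf 1+\zeta)=p$ and $|w-\mathbf 1+\zeta|=O(\rho/p^2)$. For $v=\mathbf 1+d$ with $d\in\Theta$, inequality (4) gives

$$w\cdot v=p-\zeta\cdot(d-\zeta)+O(\rho^2\sqrt T/p^2)\le p-2\rho^2/p .$$

For $v\in P_0$, write $w=\omega(\mathbf 1+\xi')$ with $\omega$ a scalar and $\xi'\in H$. Then $|\xi'|=O(\rho)\le\delta_1$. From $p=\omega(p+\xi'\cdot\zeta)$ we get $\omega=1+O(\rho^2/p)$. Thus

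$$w\cdot v\le\omega(p-\delta_1^2)\le p-2\rho^2/p .$$

Consequently, for every $v\in P$,

$$(\mathbf 1+\xi)\cdot(v/z)=\frac{w\cdot v}{1-\kappa}\le p\,\frac{1-2\kappa}{1-\kappa}\le p-p\kappa\le p-\delta'^2 .\qquad∎$$

**Theorem 5.** *For sufficiently large $p$, $p\le k\le2^{cp}$ and $0<\epsilon\le10^{-4}$,*

$$N(p,k,\epsilon)=\Omega\Big(\Big(\frac p{\log k}\Big)^{1/3}\Big(1+\frac{\log(1/\epsilon)}{\log p}\Big)\Big).$$

*Proof.* An algorithm that stops in state $(P,O)$ must return a point of $P^\downarrow$, because that instance is consistent with the answers. For any nonnegative $y\in O$, the instance $\operatorname{conv}(P\cup\{y\})^\downarrow$ is consistent too. Both are payoff spaces of normalized PMP-As. It therefore suffices to exhibit a point of $O$ that beats all of $P^\downarrow$ by a relative gap above $\epsilon$.

First, apply Proposition 3 to the initial state with $\rho=1/2000$. Condition (A) is immediate. In (B), $|\alpha|\le p$, so a maximizing vertex $2e_i$ has $2a_i\ge0.9p$. As $\sum a_i=p$, there are at most two such vertices.

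In the resulting state, put $\tau=137\rho$ and $w=\mathbf 1-\tau u>0$. By (1), $w\cdot y\le p-\tau^2$ on $P^\downarrow$. Using $\log(1+t)\ge t-0.55t^2$ for $|t|\le0.1$, we obtain for $y\in P^\downarrow$

$$f(y)\le w\cdot y-p-\sum_i\log w_i\le-0.45(137\rho)^2 .$$

On the other hand, $f(\mathbf 1+x)\ge-0.55(102\rho)^2$. The difference exceeds $6\cdot10^{-4}$, so $N>T$.

Second, the initial state is $\tfrac12$-open. Rescaling coordinates affects neither the model nor relative gaps. After $j$ applications of Proposition 4, the state is $\delta_j$-open with $\delta_j=p^{-5j}/2$. Then $f(y)\le\mathbf 1\cdot y-p\le-\delta_j^2$ on $P^\downarrow$, while $\mathbf 1\in O$ and $f(\mathbf 1)=0$. The relative gap is at least $\delta_j^2/2$. So $N>jT$ whenever $p^{-10j}>8\epsilon$. Combining the two bounds proves the theorem. ∎

## 4 A Nearly Matching Algorithm

### 4.1 Finding a short point

Let $K\subset\mathbb R^p$ be a polytope accessed through feasibility queries. If $K$ meets the unit ball, we want to find a point of $K$ of bounded norm.

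Fix an integer $1\le\nu\le p$, and let $m\ge2$ be the least power of two with $m^3\nu\ge p$. Then $m\le2(p/\nu)^{1/3}$. After padding with zeros, view $y\in\mathbb R^p$ as $m$ matrices $y^{(1)},\dots,y^{(m)}$ of size $\nu\times m^2$.

**Observation 6.** *There are orthonormal bases $\mathcal B_1,\dots,\mathcal B_m$ of $\mathbb R^{m^2}$ such that every $y$ with $|y|\le1$ satisfies, for some $t$,*

$$\sum_{i=1}^m\max_{a\in\mathcal B_t}|y^{(i)}a|^2\le2/m.\tag{5}$$

*Proof.* As in [16], index the coordinates by the plane $\mathbb F_m^2$. For each slope $t\in\mathbb F_m$, place the normalized rows of an $m\times m$ Hadamard matrix on each line of slope $t$. This gives $\mathcal B_t$.

Lines of different slopes meet once, so vectors from different bases have inner product $\pm1/m$. Any choice of vectors $a_t\in\mathcal B_t$ thus has a Gram matrix of norm at most 2. Hence $\sum_t|y^{(i)}a_t|^2\le2|y^{(i)}|^2$, with the Frobenius norm on the right. Maximize over the choice, sum over $i$, and average over $t$. ∎

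For $w$ in $\mathbb R^\nu$ or $\mathbb R$ and a scalar $\sigma$, let $w\preceq\sigma$ denote the linear inequalities

$$n\cdot w\le\tfrac12(\lambda+\sigma/\lambda)\qquad\text{for all $n$ in a fixed net and }\lambda\in\{1,\tfrac12,\tfrac14,\dots,\tfrac1m\}.$$

They hold if $|w|^2\le\sigma$. Conversely, for $0\le\sigma\le1$, the smallest listed $\lambda\ge\sqrt\sigma$ gives $|w|\le2\lambda$. Therefore

$$w\preceq\sigma\quad\Longrightarrow\quad|w|^2\le16\sigma+4/m^2.\tag{6}$$

The procedure maintains a list $v_1,\dots,v_\ell$ of *long* answers, the sum $S$ of the *short* answers, and an index $t$. Let $u_1,\dots,u_\ell$ be the orthonormal Gram–Schmidt vectors of the list, and let $\Pi$ project onto their orthogonal complement. The linear functions

$$\sigma_i(y)=(u_{2i-1}-u_{2i})\cdot y,\qquad i\le\ell/2,$$

will take the place of auxiliary variables.

**Algorithm 1: Find-Short$(K)$.** Start with $\ell=0$, $S=0$ and $t=1$, and repeat:

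1. Ask for $y\in K$ satisfying
   - (a) $S\cdot y\le5|S|$;
   - (b) $\sigma_i(y)\ge0$ for all $i$, and $\sum_i\sigma_i(y)\le1$;
   - (c) $u_j\cdot y/8\preceq\sigma_i(y)$ for all $i$ and $j\in\{2i-1,2i\}$, and $|u_\ell\cdot y|\le5$ if $\ell$ is odd;
   - (d) if $\ell=2m$: $\tfrac{\sqrt m}2(\Pi y)^{(i)}a\preceq\sigma_i(y)$ for all $i$ and all $a\in\mathcal B_t$.
2. If the query is infeasible, increase $t$ by one when $\ell=2m$ and $t<m$. In any other infeasible case, report failure.
3. If the answer has $|\Pi y|\ge400\sqrt m$, append it to the list. Any other answer is short and is added to $S$.
4. After $m$ short answers, return $S/m$.

**Proposition 7.** *Find-Short makes at most $4m$ queries, each with $O(5^\nu p\log p)$ cuts. Any point it returns lies in $K$ and has norm at most $500$. It does not fail if $K$ contains a point $x$ with $|x|\le1$.*

*Proof.* **Part 1: counting and norms.** By (b), (c) and (6), every answer satisfies

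$$|y-\Pi y|^2\le128(16+4/m)+25\le50^2.\tag{7}$$

If $\ell=2m$, then (d) and (6) give $|\Pi y|^2\le4m(16+4/m)\le72m$, so the answer is short. There are thus at most $2m$ long answers, $m$ short answers and $m$ infeasible queries. The bound on the number of cuts follows from $m^3\le8p$.

A short answer has norm at most $450\sqrt m$. Let $M$ be the largest value taken by $|S|$. By (a), each short answer raises $|S|^2$ by at most $10M+450^2m$. Hence $M^2\le10mM+450^2m^2$, and $M\le500m$.

**Part 2: no failure.** Once $\ell=2m$, the projection $\Pi$ no longer changes. By Observation 6, it suffices to prove that the query is feasible when $\ell<2m$, and when $\ell=2m$ and (5) holds for $\Pi x$.

Write $v_j=h_ju_j+w_j$, where $h_j\ge400\sqrt m$ and $w_j\in\operatorname{span}(u_1,\dots,u_{j-1})$. By (7), $|w_j|\le50$.

For $z\in\mathbb R^{\lfloor\ell/2\rfloor}$ with $|z|\le3$, put $\theta_{2i-1}=\max(z_i,0)$, $\theta_{2i}=\max(-z_i,0)$ and $\mu_j=\theta_j/h_j$. Then $\mu:=\sum\mu_j\le3/400$. Define

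$$y(z)=(1-\mu)x+\sum_j\mu_jv_j=e(z)+\sum_j\theta_ju_j,\qquad e(z)=(1-\mu)x+\sum_j\mu_jw_j .$$

We have $y(z)\in K$, $|e(z)|\le1+150/400<\sqrt2$ and $|y(z)|\le5$. Moreover,

$$\sigma(y(z))=z+\sigma(e(z)),\qquad|\sigma(e(z))|\le2,\qquad\Pi y(z)=(1-\mu)\Pi x .$$

Let

$$\phi_i(y)=\frac{(u_{2i-1}\cdot y)^2+(u_{2i}\cdot y)^2}{64}+\frac m4\max_{a\in\mathcal B_t}|(\Pi x)^{(i)}a|^2,$$

omitting the last term if $\ell<2m$. For $|y|\le5$, we have $\sum_i\phi_i(y)\le25/64+1/2<1$.

The continuous map $z\mapsto\phi(y(z))-\sigma(e(z))$ therefore sends the ball of radius 3 into itself. By Brouwer's theorem it has a fixed point $z$. The point $y=y(z)$ then satisfies $\sigma(y)=\phi(y)$. Together with $|y|\le5$ and $\Pi y=(1-\mu)\Pi x$, this gives (a)–(d). ∎

### 4.2 Maximizing the product

Scale a normalized instance so that $z^u=\mathbf 1$. Then $\mathbf 1/p\in\mathcal Y$. Optimality of $y^*$ gives

$$\sum_iy_i/y_i^*\le p\qquad(y\in\mathcal Y),\tag{8}$$

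and in particular $y^*\ge\mathbf 1/p$. Let $\mathcal Y'=\{y\in\mathcal Y:y\ge\mathbf 1/p\}$. For $y\in\mathcal Y'$, put

$$\mathcal D(y)=\{d:y(\mathbf 1+d)\in\mathcal Y'\},\qquad\Delta(y)=f(y^*)-f(y).$$

**Proposition 8.** *Let $G>0$ and $G/2\le\Delta(y)\le G$. Put $\Lambda=1+\min(G+1,\log p)$ and $\gamma=G/(2\Lambda)$. Then some $d\in\mathcal D(y)$ has $\mathbf 1\cdot d=\gamma$ and $|d|^2\le4\gamma$.*

*Proof.* Let $\Gamma$ be the maximum of $\mathbf 1\cdot d-|d|^2/4$ over $\mathcal D(y)$. Put $v=y^*/y-\mathbf 1$, $M=\max(1,\max_iv_i)$ and $F(\eta)=\sum_i\log(1+\eta v_i)$.

Since $\log(1+s)\le s-s^2/4$ on $(-1,1]$, we have $F(1/M)\le\Gamma$. For $s>-1$ and $\bar s=\min(s,2)$, we also have $s/(1+s)\le\bar s-\bar s^2/4$. For $0\le\eta\le1$, the vector with entries $\min(\eta v_i,2)$ belongs to $\mathcal D(y)$, because $\mathcal Y$ is comprehensive. Hence $\eta F'(\eta)\le\Gamma$. Integrating from $1/M$ to 1 gives

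$$\Delta(y)=F(1)\le\Gamma(1+\log M).$$

Clearly $M\le p$. With $q=y/y^*$, inequality (8) gives $\Delta(y)\ge\sum_i(q_i-1-\log q_i)$. All terms are nonnegative, so $\log(1/q_i)\le\Delta(y)+1$ for each $i$. Thus $1+\log M\le\Lambda$ and $\Gamma\ge\gamma$.

A maximizer $d$ has $\mathbf 1\cdot d\ge\gamma$ and $|d|^2\le4\,\mathbf 1\cdot d$. Multiply it by $\gamma/(\mathbf 1\cdot d)$. ∎

**Theorem 9.** *For $p\ge2$, $1\le\nu\le p$ and $0<\epsilon\le1/2$, a payoff space algorithm solves every normalized PMP-A with*

$$O\big((p/\nu)^{1/3}(\log^2p+\log(1/\epsilon))\big)$$

*feasibility queries, each with $O(5^\nu p\log p)$ cuts.*

*Proof.* Start with $y=\mathbf 1/p$ and $G=p\log p$, so that $\Delta(y)\le G$. With $\Lambda$ and $\gamma$ as in Proposition 8, a *step* runs Find-Short on

$$K=\{d/(2\sqrt\gamma):d\in\mathcal D(y),\ \mathbf 1\cdot d\ge\gamma\}.$$

A query to $K$ is a query to $\mathcal Y$ with $p+1$ further cuts.

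On failure, the step leaves $y$ unchanged. On success, it obtains $d\in\mathcal D(y)$ with $\mathbf 1\cdot d\ge\gamma$ and $|d|^2\le10^6\gamma$. It then replaces $y$ by $y(\mathbf 1+\theta d)$, where $\theta=10^{-6}/2$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, this raises $f$ by at least $\theta\gamma/2$.

By Propositions 7 and 8, every step succeeds while $\Delta(y)\ge G/2$. So after $\lceil2\Lambda/\theta\rceil$ steps we have $\Delta(y)\le G/2$, and we halve $G$. We stop when $G\le\epsilon$.

There are $O(\log p)$ values $G\ge1$, each with $\Lambda\le1+\log p$. There are $O(\log(1/\epsilon))$ other values, each with $\Lambda\le3$. Every step costs at most $4m$ queries. ∎

For $k\ge p^2$, take $\nu=\lfloor\frac14\log_5k\rfloor$. Theorems 5 and 9 then give the following.

**Corollary 10.** *There are absolute constants $c,C>0$ such that, for sufficiently large $p$, $p^2\le k\le2^{cp}$ and $0<\epsilon\le10^{-4}$,*

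$$c\Big(1+\frac{\log(1/\epsilon)}{\log p}\Big)\ \le\ \frac{N(p,k,\epsilon)}{(p/\log k)^{1/3}}\ \le\ C\Big(\log^2p+\log\frac1\epsilon\Big).$$

**Corollary 11.** *Fix $\epsilon\le10^{-4}$. If $k\ge p^2$ is polynomial in $p$, then $N(p,k,\epsilon)=p^{1/3+o(1)}$. If $\log k=p^{\beta+o(1)}$ with $0<\beta<1$, then $N(p,k,\epsilon)=p^{(1-\beta)/3+o(1)}$.*

Three comments clarify the scope of these results.

- The bounds exclude the $p$ LPs that compute $z^u$. The algorithm needs only crude estimates of this point. If it is known that $1/U\le z_i^u\le1$, the proof of Theorem 9 works with $\mathbf 1/(pU)$ in place of $\mathbf 1/p$, and $\log^2p$ becomes $\log^2(pU)$.
- Determinism is essential. A randomly rotated cube of circumradius $O(\sqrt{\log p})$ contains any fixed point of the unit ball with high probability. One random query can thus replace Find-Short, at the cost of a factor $O(\log p)$ in the number of steps.
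- The algorithm works in exact real arithmetic, and its constants are large. We make no claim about its practical speed.

## 5 Conclusion

For deterministic payoff space algorithms with polynomially many cuts, the number of LPs needed on normalized PMP-As grows as $p^{1/3}\log(1/\epsilon)$, up to powers of $\log p$. No such algorithm can lower the exponent, and allowing $2^{p^{o(1)}}$ cuts per LP does not help.

It remains open whether the factor $O(\log^2p)$ between the bounds can be removed. It is also open whether Theorem 9 holds when the algorithm must query a payoff space that is not comprehensive. The lower bound covers that larger class of instances.

## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.

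[3] H. Charkhgard, M. Savelsbergh and M. Talebian. A polynomial time algorithm to solve a class of optimization problems with a multi-linear objective function and affine constraints. Preprint, 2014.

[4] H. Charkhgard, M. Savelsbergh and M. Talebian. A linear programming based algorithm to solve a class of optimization problems with a multi-linear objective function and affine constraints. *Computers & Operations Research* 89, 2018.

[5] M. C. Ferris and S. K. Zavriev. The linear convergence of a successive linear programming algorithm. Technical report, University of Wisconsin, 1996.

[6] D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization* 26, 2016.

[7] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

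[8] J. Halbey, K. Welzel and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

[9] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[10] Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 1994.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590.

[14] P. Richtárik, K. Gruntkowska and H. Li. Broximal gradient descent: a projection-free sister of projected gradient descent. arXiv:2605.08850.

[15] V. V. Vazirani. Rational convex programs and efficient algorithms for 2-player Nash and nonsymmetric bargaining games. *SIAM Journal on Discrete Mathematics* 26, 2012.

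[16] P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Information and Computation* 5, 2005.
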